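# Relaxation by Moving Simplices for Mathematical Programs with Variational Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality on a simplex in $R^m$ is equivalent to $m+1$ inequalities that are linear in the operator. This fact underlies the relaxation method of Lin and Fukushima. We ask how many such inequalities are needed on other compact convex sets when the test points may depend on the unknown. Suppose that the set is given by smooth constraints satisfying the linear independence constraint qualification everywhere. We prove that $m+1$ inequalities, generated by a simplex whose vertices move polynomially, give an outer relaxation of any prescribed accuracy, regardless of the number of constraints. This number is optimal. Exact representations are more expensive. The only polytopes that admit one with $m+1$ inequalities and continuous coefficients are the simplices. For simple polytopes and polynomial coefficients, the worst-case number is of order $m^2$. For an arbitrary polytope, we determine within a factor of two the number needed for arbitrarily accurate relaxation. The main construction is topological and gives no bound on the degrees of the polynomials.

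**Key Words.** Mathematical programs with equilibrium constraints, variational inequalities, relaxation, linear independence constraint qualification, simple polytopes, polynomial representations, deleted products.

## 1. Introduction

A mathematical program with equilibrium constraints (MPEC) contains a variational inequality, and hence infinitely many inequalities, among its constraints. To treat it as a nonlinear program, one has to replace these by a finite system. This paper is about the least possible size of such a system. We consider the problem

$$\min\quad f(x,y), \tag{1a}$$
$$\text{s.t.}\quad g(x,y)\le 0,\qquad h(x,y)=0,\qquad y\in C, \tag{1b}$$
$$(v-y)^TF(x,y)\ge 0,\qquad \forall v\in C, \tag{1c}$$

where $f,g,h,F$ are continuous. Throughout, $C\subset R^m$ is compact and convex and has nonempty interior.

Lin and Fukushima (Ref. 1) studied the corresponding problem on the nonnegative orthant. They imposed (1c) only at the $m+1$ vertices of a simplex that lies inside the orthant and grows to fill it. Their relaxed constraints contain no multipliers, and they are inactive at every feasible point of the MPEC with $F\ne0$. They are also homogeneous and linear in $F$. Thus, they are unaffected by a positive rescaling of $F$, and they are affine in $x$ whenever $F$ is.

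For other sets, the usual formulations grow with the description of $C$. On a polytope, fixed test points give one inequality for each vertex (see, e.g., Ref. 2, Lemma 7). The Karush–Kuhn–Tucker reformulation (Ref. 3) and its relaxations (Refs. 4–5) use a multiplier and a complementarity condition for each constraint defining $C$. The Lagrange multiplier expressions of Nie (Refs. 6–7) eliminate the multipliers and yield conditions linear in $F$, but they retain a sign condition and an equation for each constraint. A gap function (Ref. 8) reduces (1c) to one inequality, which however is nonlinear in $F$ and involves an inner optimization problem.

Bounds depending only on the dimension are known for the description of a set by polynomials. By the Bröcker–Scheiderer theorem, a basic closed semialgebraic set in $R^m$ needs at most $m(m+1)/2$ inequalities (see Ref. 9), and a polytope needs only $m$ (Refs. 10–11). When $C$ is a polytope, the first of these results describes (1c) by $m(2m+1)$ polynomial inequalities in $(y,F)$, but it does not preserve linearity in $F$.

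It is therefore natural to ask whether the count $m+1$ in Ref. 1 is a special property of simplices and orthants. We have not found this question in the literature. We show that the answer depends on whether (1c) is to be relaxed or represented exactly. If $C$ is defined by smooth constraints satisfying the linear independence constraint qualification (LICQ), then $m+1$ inequalities

$$(v_j(y)-y)^TF(x,y)\ge0,\qquad j=0,1,\ldots,m,$$

with polynomial mappings $v_j$, relax (1c) to any accuracy. In contrast, no polytope other than a simplex has an exact representation of this size, and some simple polytopes require at least about $m^2/8$ inequalities in every exact polynomial representation linear in $F$. Our main tool is a connectivity theorem that Bárány, Shlosman, and Szűcs (Ref. 12) proved in their work on Tverberg's theorem.

Section 2 states the main theorem and derives the properties of the relaxed problem. Section 3 contains the construction. Section 4 treats exact representations and general polytopes, and Section 5 gives some final remarks.

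## 2. Relaxed Problem and Its Properties

We write $\|\cdot\|$ for the Euclidean norm and $e$ for the vector of ones. For $y\in C$, let $T(y)$ be the tangent cone of $C$ at $y$, and let

$$N(y)=\{w:(v-y)^Tw\ge0,\ \forall v\in C\}$$

be its dual cone. Thus, (1c) means that $F(x,y)\in N(y)$. The gap function

$$\gamma(y,w)=\max_{v\in C}\,(y-v)^Tw$$

is continuous and nonnegative on $C\times R^m$, and it vanishes exactly when $w\in N(y)$. It is Lipschitz continuous in $w$ with constant $\operatorname{diam}C$.

A *test system* of size $r$ consists of $r$ continuous mappings $d_j:C\to R^m$ with $d_j(y)\in T(y)$. We denote by $M(y)$ the matrix with rows $d_j(y)^T$. The systems $M(y)w\ge0$ obtained in this way are precisely the homogeneous linear systems with continuous coefficients that hold for all $w\in N(y)$. A test system is *$\epsilon$-accurate* if, for all $y\in C$ and $w\in R^m$,

$$M(y)w\ge0\quad\Longrightarrow\quad\gamma(y,w)\le\epsilon\|w\|. \tag{2}$$

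It is *exact* if (2) holds with $\epsilon=0$. By the Farkas lemma, this means that the vectors $d_j(y)$ generate the cone $T(y)$ for every $y\in C$.

We call $C$ *regular* if

$$C=\{y:s_i(y)\ge0,\ i=1,\ldots,p\},$$

where the $s_i$ are $C^\infty$ functions and, for every $y\in C$, the vectors

$$a_i(y)=\nabla s_i(y),\qquad i\in\mathcal I(y)=\{i:s_i(y)=0\},$$

are linearly independent. These vectors then generate $N(y)$. Examples include all simple polytopes and all convex bodies with smooth boundary.

**Theorem 2.1.** Let $C$ be regular and let $\epsilon>0$. Then, there exist polynomial mappings $v_0,\ldots,v_m:R^m\to R^m$ such that:

(i) for every $y\in C$, the points $v_0(y),\ldots,v_m(y)$ are affinely independent and lie in the interior of $C$;

(ii) the mappings $d_j(y)=v_j(y)-y$ form an $\epsilon$-accurate test system.

The proof is given in Section 3. The number $m+1$ cannot be lowered for any $C$. Indeed, if $C$ contains a ball of radius $\rho$ centered at $y$, then $\gamma(y,w)\ge\rho\|w\|$. Since $m$ homogeneous linear inequalities in $R^m$ always have a nonzero solution, an $\epsilon$-accurate system with $\epsilon<\rho$ has size at least $m+1$.

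Now, let $C$ be regular and let $\epsilon_k\to0$ be positive numbers. Let $v_j^k$ be mappings given by Theorem 2.1 with $\epsilon=\epsilon_k$. The relaxed problem is

$$\min\quad f(x,y), \tag{3a}$$
$$\text{s.t.}\quad g(x,y)\le0,\qquad h(x,y)=0,\qquad y\in C, \tag{3b}$$
$$(v_j^k(y)-y)^TF(x,y)\ge0,\qquad j=0,1,\ldots,m. \tag{3c}$$

We write $\mathcal F$ for the feasible set of (1) and $\mathcal F_k$ for that of (3). The next result is the counterpart of Theorems 2.1, 2.2, and 2.4 of Ref. 1.

**Theorem 2.2.** In this setting, the following assertions are true.

(i) We have $\mathcal F\subseteq\mathcal F_k$. At any $(x,y)\in\mathcal F$ with $F(x,y)\ne0$, all the constraints (3c) are inactive.

(ii) If $(x^k,y^k)\in\mathcal F_k$, then every accumulation point of $\{(x^k,y^k)\}$ lies in $\mathcal F$. If each $(x^k,y^k)$ solves (3) globally, then every accumulation point solves (1) globally.

(iii) The numbers $\epsilon_k$ can be chosen successively so that $\mathcal F_{k+1}\subseteq\mathcal F_k$ for all $k$.

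**Proof.**

(i) If $v$ is an interior point of $C$ and $0\neq w\in N(y)$, then $(v-y)^Tw>0$. So, the assertion follows from Theorem 2.1 (i).

(ii) We have
$$\gamma(y^k,F(x^k,y^k))\le\epsilon_k\|F(x^k,y^k)\|.$$
Taking the limit along a convergent subsequence gives feasibility. For global solutions, (i) gives $f(x^k,y^k)\le f(x,y)$ for all $(x,y)\in\mathcal F$, and this inequality also passes to the limit.

(iii) Consider the compact set of pairs $(y,w)$ with
$$y\in C,\qquad \|w\|=1,\qquad \min_j\,(v^k_j(y)-y)^Tw\le0.$$
By the proof of (i), $\gamma$ is positive on this set. It suffices to take $\epsilon_{k+1}$ smaller than both $\epsilon_k/2$ and the minimum of $\gamma$ there. □

## 3. Construction of the Moving Simplex

The construction has two stages. We first find $m+1$ vector fields that span $R^m$ and generate each tangent cone modulo its lineality space. We then apply linear transformations that compress the solution cones of the resulting inequalities toward $N(y)$.

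We use two known facts. As usual, $(-1)$-connected means nonempty.

**(T1)** For $1\le q\le r$, the space of $q$-tuples of points of the unit simplex in $R^r$ with pairwise disjoint supports is $(r-q-1)$-connected (Ref. 12, Lemma 1; Ref. 13, Theorem 3.4). This space is called a deleted product.

**(T2)** The space $V_c$ of linearly independent $c$-tuples in an $m$-dimensional real vector space is $(m-c-1)$-connected. The mappings between these spaces that omit some of the vectors are fiber bundles (see Ref. 14, Section 4.2).

Let
$$\Sigma=\{u\in R^{m+1}:u\ge0,\ e^Tu=1\},\qquad E=\{u\in R^{m+1}:e^Tu=0\}.$$
From now on, $V_c$ refers to the space $E$, and $V_0$ is a point. Let $D_c$ be the set of tuples $(\lambda,u_1,\ldots,u_c)\in\Sigma^{c+1}$ with pairwise disjoint supports. We regard $D_c$ as a subspace of $Z_c=\Sigma\times V_c$ through the embedding

$$(\lambda,u_1,\ldots,u_c)\mapsto(\lambda,\,u_1-\lambda,\ldots,u_c-\lambda). \tag{4}$$

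**Lemma 3.1.** Let $0\le c\le m$, and let $\sigma$ be a simplex of dimension at most $m-c$. Every continuous mapping $\sigma\to Z_c$ that sends $\partial\sigma$ into $D_c$ is homotopic, relative to $\partial\sigma$, to a mapping into $D_c$.

**Proof.** Put $n=m-c$. If $c=0$, then $D_c=Z_c$. If $c=m$, then $\sigma$ is a point and $Z_m$ has two path components, distinguished by orientation. The set $D_m$ consists of all orderings of the vertices of $\Sigma$, so it meets both components.

Suppose that $c\ge1$ and $n\ge1$. By the compression criterion (Ref. 14, Section 4.1), it suffices to show that the pair $(Z_c,D_c)$ is $n$-connected. Both spaces are $(n-1)$-connected by (T1) and (T2). In view of the exact homotopy sequence of the pair, it remains to show that

$$\pi_n(D_c)\to\pi_n(Z_c)=\pi_n(V_c)\quad\text{is onto}. \tag{5}$$

Fix $u_2,\ldots,u_c$ to be the last $c-1$ vertices of $\Sigma$. Let $\Sigma'$ be the face spanned by the other $n+2$ vertices, let $b$ be its barycenter, and let $E'\subseteq E$ be the subspace parallel to it. Consider the pairs $(\lambda,u_1)\in\Sigma'\times\Sigma'$ with disjoint supports. The mapping $(\lambda,u_1)\mapsto u_1-\lambda$ is a homeomorphism from this set onto the $n$-sphere $\{z\in E':\|z\|_1=2\}$. We have thus found an $n$-sphere in $D_c$.

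For $0\le t\le1$, the vectors
$$u_1-\lambda,\qquad u_i-(1-t)\lambda-tb,\quad i=2,\ldots,c,$$
are linearly independent, as their last $c-1$ coordinates show. Hence, our sphere is homotopic in $V_c$ to
$$z\mapsto(z,u_2-b,\ldots,u_c-b).$$
Since $E'$ is a complement in $E$ of the span of $u_2-b,\ldots,u_c-b$, this mapping is a homotopy equivalence to a fiber of $V_c\to V_{c-1}$. By (T2), $\pi_n(V_{c-1})=0$, so the inclusion of the fiber is onto on $\pi_n$. This proves (5). □

**Lemma 3.2.** Let $C$ be regular. Then, there exist continuous mappings
$$\lambda:C\to\Sigma,\qquad M_0:C\to R^{(m+1)\times m}$$
such that, for every $y\in C$:

(i) $M_0(y)$ has rank $m$ and $\lambda(y)^TM_0(y)=0$;

(ii) the vectors $M_0(y)a_i(y)$, $i\in\mathcal I(y)$, lie in $\Sigma$ and have pairwise disjoint supports.

**Proof.** By the LICQ, $C$ is a compact smooth manifold with corners, and its stratum $\{y:\mathcal I(y)=J\}$ has dimension $m-|J|$. Take a finite triangulation of $C$ in which every open simplex lies in one stratum (Ref. 15). For a polytope, any ordinary triangulation will do.

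Let $\mathcal A$ be the space of linear isomorphisms $R^m\to E$. We say that a continuous mapping $(\lambda,A):C\to\Sigma\times\mathcal A$ is *adapted* at $y$ if

$$\big(\lambda(y),\,(A(y)a_i(y))_{i\in\mathcal I(y)}\big)\in D_{|\mathcal I(y)|} \tag{6}$$

under the identification (4). Starting from a constant mapping, we make it adapted on successive skeletons.

Suppose that $(\lambda,A)$ is adapted on the $(n-1)$-skeleton. Let $\sigma$ be an $n$-simplex, let $J$ be the active set on its relative interior, and put $c=|J|$. Then, $n\le m-c$ and $J\subseteq\mathcal I(y)$ for all $y\in\sigma$. Therefore,
$$y\mapsto\big(\lambda(y),(A(y)a_i(y))_{i\in J}\big)$$
maps $\sigma$ into $Z_c$ and $\partial\sigma$ into $D_c$. By Lemma 3.1, it can be deformed into $D_c$ while remaining fixed on $\partial\sigma$.

This deformation is induced by a deformation of $(\lambda,A)$. In fact, since $\sigma$ is contractible, the vectors $a_i(y)$, $i\in J$, can be completed to a basis of $R^m$ depending continuously on $y\in\sigma$. Applying $A(y)$ to this basis identifies $A|_\sigma$ with a mapping into $V_m$. The relative homotopy lifting property of $V_m\to V_c$ then gives the required deformation of $A|_\sigma$, fixed on $\partial\sigma$.

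The deformations for the different $n$-simplices fit together, and they extend to $C$ by the homotopy extension property. The resulting mapping is adapted on the $n$-skeleton. After the step $n=m$, condition (6) holds on all of $C$.

Now, put
$$M_0=(I-\lambda\lambda^T/\|\lambda\|^2)A.$$
Since $\lambda\notin E$, assertion (i) holds. For $i\in\mathcal I(y)$, condition (6) gives $Aa_i=u_i-\lambda$, where $\lambda$ and the $u_i\in\Sigma$ have pairwise disjoint supports. Hence, $M_0a_i=u_i$, which is (ii). □

**Proof of Theorem 2.1.** Take $\lambda$ and $M_0$ from Lemma 3.2, and put
$$u_i(y)=M_0(y)a_i(y),\qquad y\in C,\quad i=1,\ldots,p.$$
Note that $\lambda^Tu_i=0$. By compactness, there is a $\kappa\ge1$ such that

$$\|w\|/\kappa\le\|M_0(y)w\|_1\le\kappa\|w\|,\qquad y\in C,\quad w\in R^m. \tag{7}$$

Fix $\tau$ with

$$0<\tau\le1/(2m),\qquad 2(m+2)\kappa^2\tau\operatorname{diam}C<\epsilon. \tag{8}$$

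We introduce weights $\theta\in[0,1]^p$, which will later measure how nearly active the constraints are. For $(y,\theta)\in C\times[0,1]^p$, define

$$u=\sum_{i=1}^p\theta_iu_i,\qquad L=\sum_{i=1}^p\frac{\theta_i\,u_iu_i^T}{\|u_i\|^2+s_i(y)},$$
$$U=I+\tau ue^T,\qquad B=\tau^2I+(1-\tau^2)L+\tau ue^T.$$

The denominators are positive by Lemma 3.2 (ii), so these quantities are continuous. In Steps (I)–(III), we work on the compact set
$$\Theta=\{(y,\theta)\in C\times[0,1]^p:\theta_is_i(y)=0,\ i=1,\ldots,p\}.$$
On $\Theta$, only active indices contribute to $u$ and $L$. The corresponding $u_i$ are mutually orthogonal points of $\Sigma$, and there are at most $m$ of them. Hence,

$$u\ge0,\qquad\|\theta\|_\infty\le\|u\|_1\le m,\qquad Lu_i=\theta_iu_i,\quad i\in\mathcal I(y). \tag{9}$$

(I) We first show that $U$ and $B$ are nonsingular on $\Theta$. We have $\det U=1+\tau e^Tu>0$. The matrix $S=\tau^2I+(1-\tau^2)L$ is positive definite, and $S^{-1}u\ge0$ by (9). Therefore,
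$$\det B=(1+\tau e^TS^{-1}u)\det S>0.$$
So, the matrix
$$R=B^{-1}UM_0$$
is defined and continuous near $\Theta$, and it has rank $m$ on $\Theta$. Since $\lambda^TU=\lambda^T$ and $\lambda^TB=\tau^2\lambda^T$, we have

$$\lambda^TR=0. \tag{10}$$

If $(y,\theta)\in\Theta$ and $\theta_i=1$, then $Bu_i=u_i+\tau u=Uu_i$, and so

$$Ra_i=u_i\in\Sigma. \tag{11}$$

(II) Let $\Theta'=\{(y,\theta)\in\Theta:\|\theta\|_\infty\ge1/2\}$. We claim that, on $\Theta'$,

$$Rw\ge0,\ w\ne0\quad\Longrightarrow\quad\gamma(y,w)<\epsilon\|w\|. \tag{12}$$

Put $z=Rw$ and scale $w$ so that $e^Tz=1$. Let
$$b=Bz=UM_0w,\qquad b'=(1-\tau^2)Lz+\tau u.$$
The vector $b'$ is a nonnegative combination of the $u_i$, $i\in\mathcal I(y)$. Hence, $b'=M_0w'$ for some $w'\in N(y)$. Moreover, $b=b'+\tau^2z\ge\tau u\ge0$, and so (9) gives
$$\|b\|_1\ge\tau/2,\qquad\|b-b'\|_1=\tau^2\le2\tau\|b\|_1.$$
On the other hand,
$$M_0w=U^{-1}b=b-\frac{\tau e^Tb}{1+\tau e^Tu}\,u.$$
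By (8) and (9), this yields
$$\|M_0w-b\|_1\le m\tau\|b\|_1,\qquad\|M_0w\|_1\ge\|b\|_1/2.$$
Combining these estimates, we obtain
$$\|M_0(w-w')\|_1\le2(m+2)\tau\|M_0w\|_1.$$
By (7), it follows that $\|w-w'\|\le2(m+2)\kappa^2\tau\|w\|$. Since $\gamma(y,w')=0$, the Lipschitz property of $\gamma$ and (8) give (12).

(III) Consider the following conditions on a triple $(y,\theta,M)$, where $M\in R^{(m+1)\times m}$:

(a) the rows of $M$ are affinely independent;

(b) $Ma_i(y)>0$ whenever $\theta_i=1$;

(c) $\gamma(y,w)<\epsilon$ whenever $Mw\ge0$ and $\|w\|=1$.

Each condition fails on a closed set of triples; for (c), this follows from the compactness of the unit sphere. So, (a)–(c) define an open subset $\mathcal O$ of $C\times[0,1]^p\times R^{(m+1)\times m}$.

By (12) and the compactness of $\Theta'$, there is a $t_0\in(0,1/(m+1))$ such that $(I+tee^T)R$ satisfies (c) on $\Theta'$ for all $t\in[0,t_0]$. Define
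$$M(y,\theta)=(I+tee^T)R,\qquad t=t_0(2\|\theta\|_\infty-1).$$
We verify (a)–(c) for this matrix at every point of $\Theta$. It has rank $m$. The vector
$$\mu=\lambda-\frac{t}{1+(m+1)t}\,e$$
satisfies $(I+tee^T)\mu=\lambda$, and so $\mu^TM=0$ by (10). Up to scaling, this is the only linear relation among the rows. Since $e^T\mu=1/(1+(m+1)t)\neq0$, condition (a) holds.

If $\theta_i=1$, then $t=t_0$, and (11) gives $Ma_i=u_i+t_0e>0$. This is (b).

Condition (c) holds on $\Theta'$ by the choice of $t_0$. On $\Theta\setminus\Theta'$, we have $t<0$ and hence $\mu>0$. Then, $Mw\ge0$ and $\mu^TMw=0$ force $Mw=0$, that is, $w=0$. So, (c) holds there as well.

(IV) By continuity, $(y,\theta,M(y,\theta))\in\mathcal O$ for all $(y,\theta)$ in a neighborhood of $\Theta$. By compactness, there is a $\delta>0$ such that this neighborhood contains every $(y,\theta)$ with $\max_i\theta_is_i(y)\le\delta$. In particular, it contains the graph of the mapping $\theta(\cdot)$ given by
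$$\theta_i(y)=\max\{0,\,1-s_i(y)/\delta\}.$$
Thus, the triples $(y,\theta(y),M(y,\theta(y)))$, $y\in C$, form a compact subset of $\mathcal O$. By the Weierstrass theorem, there is a polynomial matrix $\hat M$ such that
$$(y,\theta(y),\hat M(y))\in\mathcal O,\qquad\forall y\in C.$$

Let $\hat d_0(y)^T,\ldots,\hat d_m(y)^T$ be its rows. Since $\theta_i(y)=1$ for $i\in\mathcal I(y)$, condition (b) and compactness give an $\eta>0$ with
$$\max\{s_i(y),\,a_i(y)^T\hat d_j(y)\}\ge\eta$$
for all $i$, $j$, and $y\in C$. Put $v_j(y)=y+\rho\hat d_j(y)$ with $\rho>0$. Then,
$$s_i(v_j(y))=s_i(y)+\rho\,a_i(y)^T\hat d_j(y)+O(\rho^2)$$
uniformly on $C$, and this is positive for all $i,j,y$ if $\rho$ is small. Together with (a), this proves assertion (i). Assertion (ii) follows from (c). □

## 4. Exact Representations and General Polytopes

We first show that Theorem 2.1 fails in general for $\epsilon=0$, even if the mappings are only required to be continuous. A point $y\in C$ is called a *corner* if $T(y)$ contains no line.

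**Theorem 4.1.** If $C$ has an exact test system of size $m+1$, then $C$ has exactly $m+1$ corners. In particular, a polytope has such a system if and only if it is a simplex.

**Proof.** Let $d_0,\ldots,d_m$ be exact. These vectors span $R^m$ at every point. Hence, the signed maximal minors of $M(y)$ form a continuous nonzero vector $\lambda(y)$ that spans the space of relations

$$\sum_{j=0}^m\lambda_j(y)d_j(y)=0. \tag{13}$$

At an interior point, the $d_j(y)$ generate $R^m$, so the $\lambda_j(y)$ are nonzero and have a common sign. Since the interior is connected and dense, we may assume that $\lambda\ge0$ on $C$.

At a corner, (13) forces some $d_j(y)$ to vanish. Conversely, if one $d_j(y)$ vanishes, then the others form a basis, and $y$ is a corner. It is therefore enough to prove that each $d_j$ has exactly one zero. We do this for $d_0$.

Let $d_0(\bar y)=0$, and choose $b$ with $b^Td_j(\bar y)>0$ for $j=1,\ldots,m$. For $y\in C$ near $\bar y$, the vectors $d_1(y),\ldots,d_m(y)$ remain independent and satisfy the same inequalities. So, $\lambda_0(y)>0$, and (13) shows that either $d_0(y)=0$ or $b^Td_0(y)<0$. In the first case, $y$ is the unique minimizer of $b^Tv$ over $C$. The same is true of $\bar y$, and so $y=\bar y$. Thus, for all $y\ne\bar y$ in $C$ near $\bar y$,

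$$b^Td_0(y)<0,\qquad b^T(\bar y-y)<0. \tag{14}$$

In particular, $d_0$ has finitely many zeros.

Let $\Pi$ be the projection onto $C$. For $d\in T(y)$, we have $\Pi(y+d)=y$ if and only if $d=0$. Hence, the zeros of $d_0$ are the fixed points of $\Phi(y)=\Pi(y+d_0(y))$. By (14), the homotopy
$$\Phi_t(y)=\Pi\big(y+(1-t)d_0(y)+t(\bar y-y)\big),\qquad0\le t\le1,$$
has no fixed point near $\bar y$ other than $\bar y$. Since $\Phi_1$ is constant, $\bar y$ has fixed-point index $1$ for $\Phi$. The total index of a continuous self-mapping of a compact convex set is $1$ (Ref. 16). So, $d_0$ has exactly one zero.

Finally, the corners of a polytope are its vertices, and a simplex with vertices $v_j$ has the exact system $d_j(y)=v_j-y$. □

**Example 4.1.** Let $C=[-1,1]^m$ with $m\ge2$. The vertices give $2^m$ inequalities, and a coordinatewise treatment gives $2m$. We show that the least size of an exact system is $m+2$. Define $\sigma_0=0$ and
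$$\sigma_i=y_i\sigma_{i-1}+(1-y_i^2)w_i,\qquad z_i=\sigma_{i-1}-y_iw_i,\qquad i=1,\ldots,m.$$
These quantities are polynomial in $y$ and linear in $w$. Consider the system

$$z_1\ge0,\ \ldots,\ z_m\ge0,\qquad\sigma_m\ge0,\qquad\sigma_m+\sum_{i=1}^m(1-y_i^2)z_i\le0. \tag{15}$$

For $y\in C$, it implies that $\sigma_m=0$ and $(1-y_i^2)z_i=0$ for all $i$. The identity
$$\sigma_{i-1}=y_i\sigma_i+(1-y_i^2)z_i$$
then shows that every $\sigma_i$ vanishes. Hence,
$$(1-y_i^2)w_i=0,\qquad y_iw_i\le0,\qquad i=1,\ldots,m,$$
which means that $w\in N(y)$. Conversely, these conditions make all $\sigma_i$ vanish and imply (15). By Theorem 4.1, no smaller exact system exists.

In the rest of this section, $C$ is a polytope, and $s_i(y)\ge0$ are its facet inequalities, with constant gradients $a_i$. For a nonempty face $G$, let $\Lambda_G$ be the subspace parallel to $G$, and let $T_G$ be the tangent cone at its relative interior points. Recall that

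$$T_G=T_{G'}+\Lambda_G,\qquad G'\subseteq G. \tag{16}$$

Let $G(y)$ be the smallest face containing $y$, and let $\psi_G$ be the product of the $s_i$ over the facets that do not contain $G$. Then, $\psi_G\ge0$ on $C$, and

$$\psi_G(y)>0\quad\Longleftrightarrow\quad G\subseteq G(y). \tag{17}$$

Choose a direction vector $t_G$ for each edge $G$, and put

$$Q(y)=\sum_{G\text{ an edge}}\psi_G(y)\,t_Gt_G^T. \tag{18}$$

By (17), the range of $Q(y)$ is $\Lambda_{G(y)}$. So, the columns of $Q(y)$, together with $-Q(y)e$, generate $\Lambda_{G(y)}$ as a cone. We call these $m+1$ polynomial mappings the *tangential fields*.

The next theorem shows that a regularity assumption is needed in Theorem 2.1. Its two bounds differ by a factor of at most two.

**Theorem 4.2.** Let $C$ be a polytope, and let $\Delta$ be the largest number of edges meeting at a vertex.

(i) For all sufficiently small $\epsilon\ge0$, every $\epsilon$-accurate test system has size at least $\max\{m+1,\Delta\}$.

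(ii) There is an exact test system of size $\Delta+m+1$. For every $\epsilon>0$, there is a polynomial $\epsilon$-accurate system of that size.

**Proof.**

(i) The bound $m+1$ was obtained in Section 2. Let $y$ be a vertex with $\Delta$ edges. Suppose that there are $\epsilon_k$-accurate systems of size less than $\Delta$, with $\epsilon_k\to0$. Evaluate them at $y$, discard the zero vectors, and normalize the others. Along a subsequence, these converge to fewer than $\Delta$ unit vectors $\bar d_j\in T(y)$.

Some edge direction $t$ at $y$ lies outside the cone generated by the $\bar d_j$. So, there is a $w$ with $\bar d_j^Tw\ge0>t^Tw$ for all $j$. Since $T(y)$ is pointed, we can perturb $w$ so that all these inequalities are strict. Then, $w$ satisfies the $k$th system for all large $k$ in the subsequence, whence $\gamma(y,w)=0$. This contradicts $t^Tw<0$.

(ii) For a face $G$, let $\mathcal S_G$ be the set of $\Delta$-tuples of vectors such that
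$$\operatorname{cone}\{d_1,\ldots,d_\Delta\}+\Lambda_G=T_G.$$
By (16), $\mathcal S_{G'}\subseteq\mathcal S_G$ whenever $G'\subseteq G$. We claim that $\mathcal S_G$ is $(n-1)$-connected, where $n=\dim G$. This is clear for $G=C$, so let $n<m$.

The extreme rays of the pointed cone $K=T_G/\Lambda_G$ correspond to the $(n+1)$-faces containing $G$. Let $q$ be their number, and fix a vertex of $G$. At least $n$ edges at this vertex lie in $G$. Each of the $q$ faces contains a further edge at this vertex, and it is determined by that edge and $G$. Hence,

$$q+n\le\Delta. \tag{19}$$

Let $\mathcal S(K)$ be the set of $\Delta$-tuples generating $K$, so that $\mathcal S_G$ is homeomorphic to $\Lambda_G^\Delta\times\mathcal S(K)$. Let $\alpha:R^q_+\to K$ be a linear mapping that sends the unit vectors to generators of the $q$ extreme rays. A triangulation of $K$ without new rays gives a continuous, piecewise linear right inverse of $\alpha$. Both mappings match the extreme rays of the two cones, so both preserve generating tuples. Thus, $\mathcal S(K)$ is a retract of $\mathcal S(R^q_+)$.

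An element of $\mathcal S(R^q_+)$ is a nonnegative $\Delta\times q$ matrix whose rows include a positive multiple of every unit vector. In each row, subtract $t$ times the second largest entry from all entries, and take positive parts; if $q=1$, leave the row unchanged. As $t$ goes from $0$ to $1$, this is a deformation retraction onto the matrices whose columns are nonzero and have disjoint supports. Normalizing the columns and applying (T1), we see that $\mathcal S(R^q_+)$ is $(\Delta-q-1)$-connected. The claim now follows from (19).

By the claim, we can define $(d_1,\ldots,d_\Delta)$ at the vertices and extend it continuously over the faces in order of dimension, with values in $\mathcal S_G$ on each $G$. Adding the tangential fields gives an exact system of size $\Delta+m+1$.

Finally, let $y^0$ be an interior point of $C$, and add $t(y^0-y)$ to each field of this system, where $t>0$ is small. The new fields satisfy $a_i^Td_j(y)>0$ for $i\in\mathcal I(y)$. They also satisfy the open condition (c) of Section 3. Both properties persist under a sufficiently close polynomial approximation. □

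A simple polytope has $\Delta=m$, so it has an exact system of size $2m+1$ with continuous coefficients. With polynomial coefficients, the worst-case size is quadratic. The upper bound below groups the faces by dimension, a device also used in Ref. 9.

**Theorem 4.3.**

(i) Every simple polytope in $R^m$ has an exact polynomial test system of size $(m+1)(m+2)/2$.

(ii) Let $m\ge6$ and $\ell=\lfloor m/2\rfloor$. There is a simple polytope $C\subset R^m$ for which every exact test system that is real analytic on a neighborhood of $C$ has size at least
$$r_0=m+(\ell-1)(\ell-2)/2.$$

**Proof.**

(i) For each face $G$ of codimension $c\ge1$, choose vectors $t_{G,1},\ldots,t_{G,c}$ that generate $T_G$ modulo $\Lambda_G$. Put
$$d_{c,j}(y)=\sum_{\operatorname{codim}G=c}\psi_G(y)\,t_{G,j},\qquad1\le j\le c\le m.$$
By (16) and (17), these $m(m+1)/2$ vectors lie in $T(y)$. If $G(y)$ has codimension $c$, then only $G=G(y)$ contributes to $d_{c,j}(y)$. Hence, together with the tangential fields, they generate $T(y)$.

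(ii) Let $C$ be a polar of the $m$-dimensional cyclic polytope with $p$ vertices, where $p$ is chosen below. Then, $C$ is simple. Moreover, every $J\subseteq\{1,\ldots,p\}$ with $1\le|J|\le\ell$ is the active set on the relative interior of a face $G_J$ (Ref. 17, Chapter 0).

Suppose that $d_1,\ldots,d_r$ is an exact analytic system with $r<r_0$. For $i\in J$, define
$$W(J,i)=\{j:a_i^Td_j\text{ does not vanish identically on }G_J\}.$$
Clearly,

$$W(J,i)\subseteq W(J',i),\qquad i\in J'\subseteq J. \tag{20}$$

By analyticity, there is a relative interior point $y_J$ of $G_J$ at which $a_i^Td_j>0$ for all $i\in J$ and $j\in W(J,i)$. The mapping $d\mapsto(a_i^Td)_{i\in J}$ sends $T(y_J)$ onto the nonnegative orthant. By exactness, each positive coordinate ray contains the image of some $d_j(y_J)$. Therefore,

$$W(J,i)\not\subseteq\bigcup_{i'\in J\setminus\{i\}}W(J,i'),\qquad i\in J. \tag{21}$$

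Color each $J$ by the list of the sets $W(J,i)$, in increasing order of $i$. The number of colors is bounded in terms of $m$ alone. Apply Ramsey's theorem (Ref. 18) successively to $|J|=1,\ldots,\ell$. If $p$ is large enough, depending only on $m$, we obtain a set $H$ of $\ell$ facets such that the color of $J\subseteq H$ depends only on $|J|$.

For $i\in J\subseteq H$, we may thus write $W(J,i)=W_{\alpha,\beta}$, where $\alpha$ and $\beta$ count the elements of $J$ below and above $i$. These sets are defined for $\alpha+\beta\le\ell-1$. By (20), they can only grow when $\alpha$ or $\beta$ decreases. By (21), each $W_{\alpha,\beta}$ contains an index $j(\alpha,\beta)$ such that

$$j(\alpha,\beta)\notin W_{\alpha',\beta'}\quad\text{if }\alpha'+\beta'=\alpha+\beta,\ (\alpha',\beta')\ne(\alpha,\beta). \tag{22}$$

We claim that the indices $j(\alpha,\beta)$ with $\alpha,\beta\ge1$ are distinct. Suppose that $j=j(\alpha,\beta)=j(\alpha',\beta')$ for two different such pairs. By (22), their sums differ, say $\alpha'+\beta'<\alpha+\beta$. The rectangle $[0,\alpha]\times[0,\beta]$ then contains at least two integer points with coordinate sum $\alpha'+\beta'$. By monotonicity, $j$ belongs to the sets $W$ attached to both points. One of these points differs from $(\alpha',\beta')$, contrary to (22).

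It follows that $W_{0,0}$ has at least $(\ell-1)(\ell-2)/2$ elements. Now, take $i\in H$. The vectors $d_j(y_{\{i\}})$ parallel to the $i$th facet are exactly those with $j\notin W_{0,0}$. They must generate, as a cone, the $(m-1)$-dimensional lineality space of $T(y_{\{i\}})$. So, there are at least $m$ of them. Hence, $r\ge r_0$, a contradiction. □

## 5. Concluding Remarks

For a simple polytope, the condition $y\in C$ can be written with $m$ polynomial inequalities (Ref. 10). Combined with Theorem 2.1, this gives a relaxation of the entire lower-level problem by $2m+1$ inequalities and no additional variables. This is the number used in Ref. 1 for the orthant.

Our results concern the number of inequalities, for a compact set $C$ that does not depend on $x$. The mappings $v_j$ depend only on $C$ and $\epsilon$, but we have not bounded their degrees or the cost of computing them. We also have no estimates for their derivatives. For this reason, we make no claim about the limits of stationary points of (3), which Ref. 1 analyzes in the case of fixed vertices.

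Finally, Theorem 2.1 shows that simple polytopes attain the lower bound $\max\{m+1,\Delta\}$ of Theorem 4.2 for every small $\epsilon>0$. We do not know whether all polytopes do.
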